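# A Short Proof of Optimal Best-Arm Identification for CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Koolen and Juneja proved that a Track-and-Stop algorithm identifies the arm of least conditional value-at-risk (CVaR) with error probability at most $\delta$, and with asymptotically optimal expected sample size, assuming only a bound on the $(1+\epsilon)$-th moment. We give a short proof of this theorem, for the same algorithm and the same stopping threshold. The error bound comes from matching finitely many expectations of the true distributions. The sample complexity comes from a single stability inequality, which we prove by a coupling. The proof uses no Lagrangian duality over measures, no weak compactness, and no continuity of the optimal sampling weights.

## 1 Introduction

The mean says little about rare, large losses. A common substitute is CVaR, the average of the worst outcomes. When several options can be assessed only by sampling, choosing the one with the least CVaR is a best-arm identification problem. An algorithm for it is *$\delta$-correct* if it errs with probability at most $\delta$, and its cost is the expected number of samples.

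Garivier and Kaufmann [7] introduced Track-and-Stop and showed that its cost is optimal as $\delta\to0$ for means in an exponential family. Heavy-tailed means were treated in [2]. Agrawal, Koolen and Juneja [1, Theorem 4.1] obtained the result for CVaR under a moment bound. Their proof (Appendices C–E of [1]) derives Lagrangian duals of two KL projections and bounds the dual feasible regions case by case. It then uses the duals to prove joint continuity in the weak topology, and applies Berge's theorem to the optimal weights. Ahmadipour and Garivier [3] take the same route for the entropic value-at-risk of bounded arms.

We know of no other proof of the theorem, although related tools have appeared since. Larsson, Ramdas and Ruf [10] describe the e-variables of hypotheses defined by constraints. Shekhar and Agrawal [16] derive duals of KL projections on a cube by discretisation and data processing. Poiani, Bernasconi and Celli [13], building on [6], analyse Track-and-Stop for sub-Gaussian exponential families by summing values of the lower-bound game, instead of proving that the weights converge.

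**Contributions:** We prove the theorem of [1] without using any lemma of that paper. The proof rests on two propositions.

- Proposition 3.2 is a stability inequality for the lower-bound objective. To prove it, we couple two nearby distributions and move an alternative along the coupling. This one inequality replaces all the continuity results of [1], and it applies directly to empirical distributions that violate the moment bound.
- Proposition 4.2 bounds the KL projection onto the distributions that share $d$ given expectations with the true one. The resulting mixture runs over probability densities in a finite-dimensional space, and these form a compact set automatically. This replaces both dual representations and the analysis of their feasible regions.

**Ideas from earlier work:** Dominating the stopping statistic by a mixture martingale is the strategy of [1], and the volume estimate for the mixture is due to Blum and Kalai [5]. Proposition 4.2 also uses the first-order condition for log-optimal portfolios [4], the reweighting familiar from empirical likelihood [12, 8], and a separation argument from the classical moment problem [9]. Its densities are e-variables of the kind studied in [10]. Passing both arguments of KL through a common channel also underlies [16]. The summation of game values is taken from [6, 13].

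## 2 Background

Fix $\pi\in(0,1)$, $B,\epsilon>0$ and $K\ge2$. Put $p=1+\epsilon$, write $\eta(f)=\int f\,d\eta$, and let
$$\mathcal L=\{\eta\in\mathcal P(\mathbb R):\ \eta(|x|^p)\le B\}.$$
We write $|w|$ for the $\ell_1$ norm of a vector and $\Sigma_K$ for the probability simplex. We use the convention $0\cdot\infty=0$.

**CVaR:** Let $\psi_z(x)=z+(x-z)_+/(1-\pi)$. The CVaR at level $\pi$ of a distribution with finite mean is
$$c(\eta)=\min_{z\in\mathbb R}\eta(\psi_z).\tag{1}$$
The minimum is attained at every $\pi$-quantile, that is, at every $z$ with $\eta(x<z)\le\pi\le\eta(x\le z)$ [15]. By (1), $c$ is concave in $\eta$.

**Distances:** Let $F_\eta$ be the distribution function of $\eta$. The Kolmogorov distance is $d_K(\eta,\kappa)=\sup|F_\eta-F_\kappa|$. We call two distributions *$r$-close* if $d_K\le r$, and use the term coordinatewise for vectors.

The Wasserstein distance $W(\eta,\kappa)=\int|F_\eta-F_\kappa|\,dx$ is the least value of $\mathbb E|X-Y|$ over couplings. Each $\psi_z$ is $\Lambda$-Lipschitz with $\Lambda=1/(1-\pi)$, so (1) gives the known bound (see [14])
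$$|c(\eta)-c(\kappa)|\le\Lambda\, W(\eta,\kappa).\tag{2}$$
Let $o_R(x)=(|x|-R)_+$ be the overshoot beyond $R>0$. Splitting the integral that defines $W$ at $\pm R$ gives
$$W(\eta,\kappa)\le 2R\,d_K(\eta,\kappa)+\eta(o_R)+\kappa(o_R),\qquad\text{and}\quad \eta(o_R)\le BR^{-\epsilon}\ \text{ for }\eta\in\mathcal L.\tag{3}$$
In particular, $c$ is $d_K$-continuous on $\mathcal L$.

**KL divergence:** If $\kappa=h\eta+\kappa_\perp$ is the Lebesgue decomposition of $\kappa$ with respect to $\eta$, then $\mathrm{KL}(\eta,\kappa)=-\eta(\log h)$. Hence, for $g\ge0$,
$$\kappa\ge g\eta\ \text{ as measures}\quad\Longrightarrow\quad \mathrm{KL}(\eta,\kappa)\le-\eta(\log g).\tag{4}$$

**Two classical inequalities:** Ville's inequality says that a nonnegative martingale starting at $1$ ever reaches $x$ with probability at most $1/x$. The DKW inequality [11] says that the empirical distribution $\hat\eta_m$ of $m$ independent samples from $\eta$ satisfies $\mathbb P(d_K(\hat\eta_m,\eta)>r)\le2e^{-2mr^2}$.

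## 3 Lower bound

Let $\mu\in\mathcal L^K$ be the bandit problem, labelled so that $c(\mu_1)<c(\mu_j)$ for all $j\ne1$. For $\eta\in\mathcal P(\mathbb R)^K$ and $w\in[0,\infty)^K$, define
$$G_i(\eta,w)=\min_{j\ne i}\ \inf\big\{w_i\mathrm{KL}(\eta_i,\kappa_i)+w_j\mathrm{KL}(\eta_j,\kappa_j):\ \kappa_i,\kappa_j\in\mathcal L,\ c(\kappa_i)\ge c(\kappa_j)\big\}.$$
This is the quantity $\min_{j\neq i}\inf_{x\le y}\{w_i\mathrm{KL}^{\rm U}_{\inf}(\eta_i,y)+w_j\mathrm{KL}^{\rm L}_{\inf}(\eta_j,x)\}$ of [1], with the two projections written out. Put
$$G=G_1,\qquad V(\mu)=\sup_{t\in\Sigma_K}G(\mu,t).$$
A change of measure shows that every $\delta$-correct algorithm needs at least $V(\mu)^{-1}\log\frac1{4\delta}$ samples on average [7, 1]. This explains why Theorem 4.1 is optimal, but it is not used in the proof.

Three properties of $G$ follow from the definition.

- **(G1)** $G(\mu,w+w')\ge G(\mu,w)+G(\mu,w')$, because $G(\mu,\cdot)$ is an infimum of additive functions.
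- **(G2)** $G(\mu,w)=0$ if some coordinate of $w$ vanishes. Take $\kappa_1=\kappa_j=\mu_j$ if $w_1=0$, and $\kappa_1=\kappa_j=\mu_1$ if $w_j=0$.
- **(G3)** $0<V(\mu)\le\log2$. For the upper bound, take $\kappa_1=\kappa_j=(\mu_1+\mu_j)/2$. For the lower bound, Pinsker's inequality and the continuity of $c$ on $\mathcal L$ prevent both divergences of a feasible pair from being small.

Our only regularity assumption is that no arm has the largest CVaR possible in $\mathcal L$:
$$\text{some }\rho\in\mathcal L\text{ satisfies }c(\rho)>\max_a c(\mu_a).\tag{H}$$

**Remark 3.1.** In [1], the arms are assumed to satisfy the moment bound strictly or, more generally, to have CVaR in the interior of its range. Either assumption implies (H). In the first case, shift the worst arm slightly to the right. In the second, take $\rho=\pi\delta_0+(1-\pi)\delta_x$, where $x=(B/(1-\pi))^{1/p}$ is the upper end of the range.

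**Lemma 3.1.** *Let $\mu_0\in\mathcal L$ and $\gamma>0$. There are $r>0$ and $C<\infty$ with the following property. If $\eta\in\mathcal P(\mathbb R)$ and $\nu\in\mathcal L$ are $r$-close to $\mu_0$, then for every $\kappa\in\mathcal L$ there is $\kappa^\circ\in\mathcal L$ with*
$$W(\kappa,\kappa^\circ)\le\gamma,\qquad \mathrm{KL}(\nu,\kappa^\circ)\le\min\{\mathrm{KL}(\eta,\kappa)+\gamma,\ C\}.$$

**Proposition 3.2.** *Assume (H) and let $\gamma>0$. There are $r>0$ and $C\ge1$ such that*
$$G(\nu,w')\le G(\eta,w)+\gamma|w|+C|w'-w|\tag{5}$$
*for all $w,w'\in[0,\infty)^K$, whenever $\eta\in\mathcal P(\mathbb R)^K$ and $\nu\in\mathcal L^K$ are $r$-close to $\mu$.*

For the lemma, we move $\kappa$ along the quantile coupling of $\eta$ and $\nu$, skipping the rare long moves. A small admixture of $\nu$ pays for the skipped moves, and a small atom at $0$ restores the moment bound. For the proposition, a small admixture of $\rho$ restores the order of the two CVaRs. Both proofs are in Appendix A.

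## 4 The algorithm

We recall the algorithm of [1]. After $n$ rounds, let $N_a(n)$ be the number of samples from arm $a$, and let $\hat\mu_a(n)$ be their empirical distribution ($\delta_0$ if there are none).

**Sampling rule:** Let $\nu_a(n)$ be a $d_K$-nearest point of $\mathcal L$ to $\hat\mu_a(n)$. Let $t(n)\in\Sigma_K$ maximise $G_i(\nu(n),\cdot)$, where $i$ is an arm of least CVaR in $\nu(n)$. Both optimisations may be solved exactly or with additive error at most $1/(n+1)$, so attainment is not an issue. The weights $t(n)$ are tracked by any rule that does not depend on $\delta$ and satisfies the following.

- **(T1)** For some constant $D>0$, $N_a(n)\ge\sqrt n/D-D$ for all $a$ and $n$.
- **(T2)** For each $\gamma>0$, the last $n$ with $|N(n)-\sum_{k<n}t(k)|>\gamma n$ has finite expectation.

C-tracking qualifies. By [7, Lemma 7], it guarantees $N_a(n)\ge\sqrt{n+K^2}-2K$ and $|N_a(n)-\sum_{k<n}t_a(k)|\le K(1+\sqrt n)$. Randomised tracking also qualifies: it draws the next arm from $t(n)$, apart from $O(\sqrt n)$ forced pulls that ensure (T1), and (T2) follows from the Azuma–Hoeffding inequality.

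**Stopping rule:** Let the *leader* $\hat\imath(n)$ be an arm minimising $c(\hat\mu_a(n))$, and put $Z_i(n)=G_i(\hat\mu(n),N(n))$. The stopping time $\tau_\delta$ is the first $n$ with
$$Z_{\hat\imath(n)}(n)\ \ge\ \beta(n,\delta):=\log\frac{K-1}{\delta}+5\log(n+1)+2.$$

**Recommendation rule:** Output the leader at time $\tau_\delta$.

### 4.1 Theoretical guarantees

**Theorem 4.1** (Agrawal, Koolen and Juneja [1]). *Let $\mu\in\mathcal L^K$ have arm $1$ as its unique best arm. For every $\delta\in(0,1)$, the probability that the algorithm outputs another arm is at most $\delta$. If (H) holds, then*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le\frac1{V(\mu)}.$$

We describe the argument here and give it in full in Appendix B.

**$\delta$-correctness:** Let $H$ be a space of $\mu_0$-integrable Borel functions. Say that $\kappa$ *matches $\mu_0$ on $H$* if $\kappa(f)=\mu_0(f)$ for all $f\in H$, and put
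$$I_H(\eta,\mu_0)=\inf\{\mathrm{KL}(\eta,\kappa):\ \kappa\in\mathcal P(\mathbb R)\text{ matches }\mu_0\text{ on }H\}.$$

**Proposition 4.2.** *Let $X_1,X_2,\dots$ be independent samples from $\mu_0$, with empirical distributions $\hat\eta_m$. Let $H$ be spanned by the constant $1$ and $d$ further $\mu_0$-integrable Borel functions. There is a distribution $Q$ over probability densities with respect to $\mu_0$ such that, almost surely, for all $m\ge0$,*
$$m\,I_H(\hat\eta_m,\mu_0)\le\log\int\prod_{k=1}^m f(X_k)\,Q(df)+d\log(m+1)+1.$$

Matching two expectations keeps a distribution in $\mathcal L$ and prevents its CVaR from rising. Matching a third fixes its CVaR. Applying the proposition with $d=2$ to the best arm and $d=3$ to a wrong arm gives exactly the term $5\log(n+1)+2$ in $\beta$.

**Sample complexity:** After a random time of finite mean, $\hat\mu(n)$ and $\nu(n)$ are close to $\mu$. By (5), every $t(n)$ is then nearly optimal for $\mu$. By (G1), these values add up, so $Z_1(n)$ grows at a rate close to $V(\mu)$. It remains to wait until arm $1$ is the leader. Only very large observations can prevent this, and Wald's argument shows that they cause little delay.

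**Remark 4.1.** The main text of [1] tests only the leader, as above. The sample complexity proof in its Appendix E.2 uses $\max_iZ_i(n)$ instead, and so has no counterpart of our last step. The distinction matters for heavy tails, where a single observation can change the leader. Our proof covers both rules. The rule that stops once some $Z_i(n)\ge\beta(n,\delta)$, and outputs that $i$, stops no later than $\tau_\delta$, and Appendix B.1 bounds its error probability too.

**Mean-CVaR problem:** The same proof works for the objective $\alpha_1\eta(x)+\alpha_2c(\eta)$ with $\alpha_1,\alpha_2>0$, when (H) is stated for that objective. The sample complexity argument uses only concavity and (2), which now holds with $\Lambda=\alpha_1+\alpha_2/(1-\pi)$. In Appendix B.1, replace $\psi_z$ by $\alpha_1x+\alpha_2\psi_z$. We do not treat the separate VaR result of [1].

**Conclusion:** The guarantee for CVaR identification follows from moment matching and one coupling. The explicit dual formulas of [1] remain useful for running the algorithm, but they are not needed to analyse it.

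## References

1. S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021. Numbering follows arXiv:2008.07606.
2. S. Agrawal, S. Juneja and P. Glynn. Optimal $\delta$-correct best-arm selection for heavy-tailed distributions. *ALT*, 2020.
3. M. Ahmadipour and A. Garivier. EVaR-optimal arm identification in bandits. arXiv:2510.04728.
4. R. Bell and T. M. Cover. Game-theoretic optimal portfolios. *Management Science* 34, 1988.
5. A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *COLT*, 1997.
6. R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.
7. A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
8. J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
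9. S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.
10. M. Larsson, A. Ramdas and J. Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974.
11. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1990.
12. A. B. Owen. *Empirical Likelihood*. Chapman & Hall/CRC, 2001.
13. R. Poiani, M. Bernasconi and A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
14. L. A. Prashanth and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. arXiv:1902.10709.
15. R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 2002.
16. S. Shekhar and S. Agrawal. Dual representation of minimum divergence under integral constraints. arXiv:2603.21027.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

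Let $b=B^{1/p}$. Choose $u\in(0,\tfrac12)$ so small that
$$(1-2u)(b+u^2)^p+uB\le B,\qquad u^2+3ub\le\gamma,\qquad -\log(1-2u)+u+2u^2\log\tfrac1u\le\gamma.\tag{6}$$
The first condition can be met because its left side is $B-uB+O(u^2)$.

**The coupling:** Let $U$ be uniform on $(0,1)$, and let $X\sim\eta$ and $Y\sim\nu$ be the values at $U$ of the two quantile functions. Let $q$ be the quantile function of $\mu_0$. When $r<U<1-r$, both $X$ and $Y$ lie in $[q(U-r),q(U+r)]$. Since $q$ is monotone, the length of this interval tends to $0$ almost surely as $r\to0$. We can therefore fix $r$, depending only on $\mu_0$ and $u$, so that the event $A=\{|X-Y|\le u^2\}$ satisfies $\mathbb P(A^c)\le u^2$.

**The construction:** Write $\kappa=h\eta+\kappa_\perp$. Let $X'=Y$ on $A$ and $X'=X$ on $A^c$, and define
$$\tilde\kappa=\mathbb E\big[h(X)\mathbf 1\{X'\in\cdot\}\big]+\kappa_\perp,\qquad \kappa^\circ=(1-2u)\tilde\kappa+u\nu+u\delta_0.$$
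The distribution $\tilde\kappa$ is obtained from $\kappa$ by moving mass a distance of at most $u^2$. Hence $W(\kappa,\tilde\kappa)\le u^2$, and Minkowski's inequality gives $\tilde\kappa(|x|^p)\le(b+u^2)^p$. Also $W(\kappa,\nu)\le2b$ and $W(\kappa,\delta_0)\le b$. Since $W(\kappa,\cdot)$ is convex, the first two conditions in (6) give $\kappa^\circ\in\mathcal L$ and $W(\kappa,\kappa^\circ)\le\gamma$.

**The divergence:** Put $g=(1-2u)h(X)\mathbf 1_A+u$. Then $\kappa^\circ$ dominates the measure $\mathbb E[g\mathbf 1\{Y\in\cdot\}]$, whose density with respect to $\nu$ is $y\mapsto\mathbb E[g\mid Y=y]$. By (4) and Jensen's inequality,
$$\mathrm{KL}(\nu,\kappa^\circ)\le-\mathbb E\log\mathbb E[g\mid Y]\le-\mathbb E\log g.$$
Since $g\ge u$, this is at most $C=\log(1/u)$. Moreover,
$$\log g\ \ge\ \log(1-2u)+\log h(X)-u\,h(X)-2\log(1/u)\,\mathbf 1_{A^c}.$$
On $A$ this is immediate. On $A^c$ we have $g=u$, and it follows from $\log(uh)\le uh$. Now take expectations, using $-\mathbb E\log h(X)=\mathrm{KL}(\eta,\kappa)$, $\mathbb Eh(X)\le1$ and $\mathbb P(A^c)\le u^2$. The last condition in (6) gives $\mathrm{KL}(\nu,\kappa^\circ)\le\mathrm{KL}(\eta,\kappa)+\gamma$. $\square$

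### A.2 Proof of Proposition 3.2

Let $2\Gamma=c(\rho)-\max_ac(\mu_a)>0$ and $v=1-e^{-\gamma/2}$. Apply Lemma 3.1 to each $\mu_a$ with accuracy $\min\{\gamma/2,\ v\Gamma/(2\Lambda)\}$. Let $r$ be the least of the resulting radii and $C_0$ the largest of the constants. By the continuity of $c$ on $\mathcal L$, we may decrease $r$ so that $c(\nu_a)\le c(\rho)-\Gamma$ for all $a$ and all $\nu\in\mathcal L^K$ that are $r$-close to $\mu$.

Take $j\ne1$ and $\kappa_1,\kappa_j\in\mathcal L$ with $c(\kappa_1)\ge c(\kappa_j)$. Let $\kappa_1^\circ,\kappa_j^\circ$ be given by the lemma. Define
$$\kappa_1'=(1-v)\kappa_1^\circ+v\rho,$$
and let $\kappa_j'$ be whichever of $\kappa_j^\circ$ and $\nu_j$ has the smaller CVaR. Both lie in $\mathcal L$.

Put $x=c(\kappa_j')$. By (2), $c(\kappa_1^\circ)\ge c(\kappa_j^\circ)-v\Gamma\ge x-v\Gamma$. Also $c(\rho)\ge c(\nu_j)+\Gamma\ge x+\Gamma$. By concavity,
$$c(\kappa_1')\ge(1-v)(x-v\Gamma)+v(x+\Gamma)>x.$$
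So $(\kappa_1',\kappa_j')$ is feasible for $G(\nu,w')$.

By (4), mixing in $\rho$ raises the divergence by at most $-\log(1-v)=\gamma/2$. Choosing $\kappa_j'=\nu_j$ makes the other divergence zero. Hence, with $C=\max\{1,C_0+\gamma/2\}$,
$$\mathrm{KL}(\nu_a,\kappa_a')\le\min\{\mathrm{KL}(\eta_a,\kappa_a)+\gamma,\ C\}\qquad\text{for }a\in\{1,j\}.$$
It follows that
$$w_a'\mathrm{KL}(\nu_a,\kappa_a')\le w_a\mathrm{KL}(\eta_a,\kappa_a)+\gamma w_a+C|w_a'-w_a|.$$
Summing over $a\in\{1,j\}$ and taking the infimum over $j,\kappa_1,\kappa_j$ gives (5). $\square$

## B Proof of Theorem 4.1

We let the sampling rule run forever, so that all quantities are defined for every $n$.

### B.1 $\delta$-correctness

For each arm $a$, fix a $\pi$-quantile $z_a$ of $\mu_a$. Choose $\theta_a\in[0,1]$ so that $\phi_a=\mathbf 1\{x<z_a\}+\theta_a\mathbf 1\{x=z_a\}$ satisfies $\mu_a(\phi_a)=\pi$. For $i\ne1$, put
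$$H_1=\operatorname{span}\{1,|x|^p,\psi_{z_1}\},\qquad H_i=\operatorname{span}\{1,|x|^p,\psi_{z_i},\phi_i\}.$$

Suppose $\kappa_1$ matches $\mu_1$ on $H_1$ and $\kappa_i$ matches $\mu_i$ on $H_i$. Both then lie in $\mathcal L$. Since $\kappa_i(\phi_i)=\pi$, the point $z_i$ is also a $\pi$-quantile of $\kappa_i$. By (1),
$$c(\kappa_i)=\kappa_i(\psi_{z_i})=c(\mu_i)\ \ge\ c(\mu_1)=\kappa_1(\psi_{z_1})\ \ge\ c(\kappa_1).$$
Every such pair is therefore feasible for $G_i$. Let $X_{a,k}$ be the $k$-th sample of arm $a$. Proposition 4.2 gives, almost surely for all $n$,
$$Z_i(n)\le\sum_{a\in\{1,i\}}N_a(n)\,I_{H_a}(\hat\mu_a(n),\mu_a)\le\log M_i(n)+5\log(n+1)+2,$$
where
$$M_i(n)=\iint\ \prod_{k\le N_i(n)}f(X_{i,k})\prod_{k\le N_1(n)}f'(X_{1,k})\ Q_i(df)\,Q_1(df').$$
In each round, the integrand is multiplied by a nonnegative factor of conditional mean $1$. So $M_i$ is a nonnegative martingale starting at $1$. By Ville's inequality and a union bound,
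$$\mathbb P\big(\exists\, i\ne1,\ \exists\, n:\ Z_i(n)\ge\beta(n,\delta)\big)\le\sum_{i\ne1}\mathbb P\Big(\exists\, n:\ M_i(n)\ge\frac{K-1}\delta\Big)\le\delta.$$
The event on the left contains the error event. $\square$

#### B.1.1 Proof of Proposition 4.2

Choose a countable dense subset of $\{f\in H:f\ge0\ \mu_0\text{-a.e.}\}$, and let $S$ be the set on which all its members are nonnegative. Then $\mu_0(S)=1$, and every a.e. nonnegative $f\in H$ is nonnegative throughout $S$. In particular, an $f\in H$ that vanishes a.e. vanishes on $S$. Almost surely all samples lie in $S$, so we regard $H$ as a space of functions on $S$. On this space, $\mu_0(|f|)$ is a norm.

The set
$$\mathcal F=\{f\in H:\ f\ge0,\ \mu_0(f)=1\}$$
is a closed subset of the unit sphere, so it is compact. It is convex, contains $1$, and has dimension at most $d$. Let $Q$ be the uniform distribution on $\mathcal F$ within its affine hull.

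The case $m=0$ is trivial. For $m\ge1$, let $f^*\in\mathcal F$ maximise $P(f)=\prod_{k\le m}f(X_k)$. Since $P(f^*)\ge P(1)=1$, every $f^*(X_k)$ is positive.

**The mixture nearly attains $P(f^*)$:** The set $(mf^*+\mathcal F)/(m+1)\subseteq\mathcal F$ has $Q$-measure at least $(m+1)^{-d}$. Each of its elements is at least $\frac m{m+1}f^*$. Since $(\frac m{m+1})^m\ge e^{-1}$,
$$\int P\,dQ\ \ge\ e^{-1}(m+1)^{-d}P(f^*).\tag{7}$$

**$P(f^*)$ bounds the projection:** Define the finite measure $\kappa_0=\frac1m\sum_{k\le m}\delta_{X_k}/f^*(X_k)$. For $f\in\mathcal F$, the derivative of $\log P$ at $f^*$ in the direction $f-f^*$ is $m(\kappa_0(f)-1)$, and it cannot be positive. By scaling, $\kappa_0(f)\le\mu_0(f)$ for all nonnegative $f\in H$. So for $\theta\in(0,1)$, the linear functional $\ell=\mu_0-\theta\kappa_0$ on $H$ satisfies
$$\ell(f)\ge(1-\theta)\mu_0(f)>0\qquad\text{whenever }f\ge0,\ f\ne0.\tag{8}$$

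We claim that $\ell$ lies in the convex cone generated by the evaluations $f\mapsto f(x)$, $x\in S$. Otherwise, separating a point from a convex set in finite dimension gives a nonzero $f\in H$ with $\ell(f)\le0\le f(x)$ for all $x\in S$. This contradicts (8).

Thus $\ell$ agrees on $H$ with a finitely supported positive measure $\lambda$. The measure $\kappa=\theta\kappa_0+\lambda$ matches $\mu_0$ on $H$, and it has total mass $1$ because $1\in H$. Since $\kappa\ge(\theta/f^*)\hat\eta_m$, (4) gives
$$m\,\mathrm{KL}(\hat\eta_m,\kappa)\le\log P(f^*)-m\log\theta.$$
Let $\theta\to1$ and combine with (7). $\square$

### B.2 Sample complexity

**Constants:** Write $V=V(\mu)$, which lies in $(0,1)$ by (G3), and fix $\gamma\in(0,V/6)$. Take $r$ and $C$ from Proposition 3.2, and put $\alpha=(V-6\gamma)/C\in(0,1)$.

By (2), there is $\Delta>0$ such that arm $1$ is the unique best arm of every $\eta$ with $\max_aW(\eta_a,\mu_a)\le2\Delta$. Choose $R$ with $BR^{-\epsilon}\le\gamma\alpha\Delta/2$. Then decrease $r$ so that $2Rr\le\Delta/2$, which preserves (5) with the same $C$. By (3), if $\eta_a$ is $r$-close to $\mu_a$, then
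$$W(\eta_a,\mu_a)\le\Delta+\eta_a(o_R).\tag{9}$$
The right side is at most $2\Delta$ when $\eta_a\in\mathcal L$.

**Step 1: an initial period of finite mean.** By the DKW inequality, the last sample size at which the empirical distribution of some arm is not $(r/3)$-close to its true distribution has an exponential tail. In particular, its square is integrable. By (T1), there is an integer random time $T_0\ge\max\{3/r,1/\gamma\}$ of finite mean such that $\hat\mu(n)$ is $(r/3)$-close to $\mu$ for all $n\ge T_0$. For these $n$, since $\mu_a\in\mathcal L$,
$$d_K(\nu_a(n),\mu_a)\le2\,d_K(\hat\mu_a(n),\mu_a)+\tfrac1{n+1}\le r.$$
By (9), arm $1$ is then the unique best arm of $\nu(n)$.

Let $s(n)=\sum_{k=T_0}^{n-1}t(k)$. By (T2) with tolerance $\gamma/(2C)$, there is an integer random time $T\ge2CT_0/\gamma$ of finite mean such that
$$|N(n)-s(n)|\le\frac{\gamma n}{2C}+T_0\le\frac{\gamma n}C\qquad\text{for all }n\ge T.\tag{10}$$
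Neither $T_0$ nor $T$ depends on $\delta$.

**Step 2: linear growth.** For $k\ge T_0$, apply (5) to $\mu$ and $\nu(k)$ in both orders, with equal weights. This gives $|G(\mu,t)-G(\nu(k),t)|\le\gamma$ for all $t\in\Sigma_K$. Since $t(k)$ maximises $G(\nu(k),\cdot)$ to within $\gamma$, we get $G(\mu,t(k))\ge V-3\gamma$. By (G1), for $n\ge T$,
$$G(\mu,s(n))\ge(n-T_0)(V-3\gamma)\ge(V-4\gamma)n.$$

We bound the left side from above in two ways, using (5) and (10) with $(\nu,w')=(\mu,s(n))$.

- Taking $\eta=\hat\mu(n)$ and $w=N(n)$ gives the bound $Z_1(n)+2\gamma n$.
- Taking $\eta=\mu$, and $w$ equal to $N(n)$ with coordinate $a$ set to zero, gives the bound $2\gamma n+CN_a(n)$, by (G2).

Therefore, for all $n\ge T$,
$$Z_1(n)\ge(V-6\gamma)n\qquad\text{and}\qquad\min_aN_a(n)\ge\alpha n.\tag{11}$$

Let $n_\delta$ be the least positive integer such that $(V-6\gamma)n\ge\beta(n,\delta)$ for all $n\ge n_\delta$. The difference $\beta(n,\delta)-\log(1/\delta)$ is $o(n)$ and does not depend on $\delta$, so
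$$\frac{n_\delta}{\log(1/\delta)}\longrightarrow\frac1{V-6\gamma}\qquad\text{as }\delta\to0.\tag{12}$$
Put $n^*=\max\{T,n_\delta\}$. Then $Z_1(n)\ge\beta(n,\delta)$ for all $n\ge n^*$.

**Step 3: waiting for the right leader.** Let $Y_k$ be the observation in round $k$, and let $O_n=\sum_{k\le n}o_R(Y_k)$ be the total overshoot.

Suppose $n^*\le n<\tau_\delta$. Then the leader is not arm $1$, so $W(\hat\mu_a(n),\mu_a)>2\Delta$ for some $a$. By (9), $\hat\mu_a(n)(o_R)>\Delta$. With (11), this gives
$$O_n\ge N_a(n)\Delta\ge\alpha\Delta n.$$

Fix $m$ and let $\sigma=\min\{\tau_\delta,m\}$. Either $\sigma\le n^*$, or the last display applies to $n=\sigma-1$. Since $O_n$ is nondecreasing and $n^*\ge1$, in both cases
$$\sigma\le n^*+\frac{O_\sigma}{\alpha\Delta}.$$
The event $\{\sigma\ge k\}$ is determined before round $k$, and every arm lies in $\mathcal L$. So (3) gives
$$\mathbb E\,O_\sigma=\sum_{k\ge1}\mathbb E\big[\mathbf 1\{\sigma\ge k\}\,o_R(Y_k)\big]\le BR^{-\epsilon}\,\mathbb E\sigma\le\gamma\alpha\Delta\,\mathbb E\sigma.$$
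Hence $(1-\gamma)\,\mathbb E\sigma\le n_\delta+\mathbb ET$. Letting $m\to\infty$ gives the same bound for $\tau_\delta$. By (12),
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le\frac1{(1-\gamma)(V-6\gamma)}.$$
Letting $\gamma\to0$ completes the proof. $\square$
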